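# THE COST OF MIXING IN SUPER SMOOTH DENSITY DECONVOLUTION UNDER A TAIL CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $Z_i=X_i+\varepsilon_i$, where $X$ and $\varepsilon$ are independent stationary sequences. The error density is known, and its Fourier transform is regular and decays like $\exp(-B|t|^\delta)$ with $\delta>1$, as in the Gaussian case. The density $g$ of $X_i$ is estimated in $\mathbb L_2$, under polynomial tail conditions of order $p$ on the signal and the errors. Both sequences may be serially dependent, and a rate of $\beta$-mixing is prescribed for the observations only.

For $\beta_k=O(k^{-1-\theta})$, $\theta>0$, we find the minimax rate on super smooth classes with large enough radii. When the smoothness exponent of $g$ is at least $\delta$, this rate changes with $\theta$ on the whole range $(0,\infty)$, although the coefficients are summable. On the same classes, no positive mixing rate, geometric or faster, restores the i.i.d. rate.

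We also find the smallest penalty with which any estimator can satisfy an oracle inequality. It is the variance term of the projection estimator with cut-off $D$, multiplied by $D^{\delta-(\delta-1)p\theta/(1+\theta)}$. For Gaussian errors, the logarithmic loss in the inequality of Comte and Taupin can be removed if and only if $\theta(p-2)\ge2$.

**Résumé**

Pour un bruit super-régulier d'exposant $\delta>1$ et sous des conditions de queue polynomiales, nous déterminons la vitesse minimax de déconvolution et la plus petite pénalité possible lorsque le taux de mélange, arithmétique, n'est imposé qu'aux observations. Si l'exposant de régularité du signal vaut au moins $\delta$, aucun taux de mélange strictement positif ne rend la vitesse du cas indépendant.

**Keywords and Phrases.** Absolute regularity. Density deconvolution. Dependent errors. Minimax lower bound. Oracle inequality. Super smooth densities.

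## 1. Introduction

Let $(X_i)$ and $(\varepsilon_i)$ be two independent stationary sequences, with marginal densities $g$ and $f$. The density $f$ is known, and $g$ is to be recovered from $Z_i=X_i+\varepsilon_i$, $i=1,\dots,n$. We ask how much serial dependence costs in this problem.

For independent data, the case where both densities are super smooth goes back to Pensky and Vidakovic (1999). Butucea and Tsybakov (2008) prove sharp lower bounds when the bias dominates, and Lacour (2006) makes the upper bounds explicit. Kim and Sen (2026) obtain optimal polynomial exponents for Gaussian errors. In a related sequence model with $\delta=1$, Tsybakov (2000) shows that adaptation has a logarithmic price.

For dependent data, the known $\mathbb L_2$ bounds suggest that summable mixing coefficients affect only constants. Viennet (1997) proves this for direct observations. Comte and Taupin (2003) allow both $X$ and $\varepsilon$ to be absolutely regular. They assume $\beta_k(Z)=O(k^{-1-\theta})$ with $\theta>3$ and, for their effective estimator, $\int x^2g^2<\infty$. Their oracle inequality has the same order as in the independent case. For $\delta>1$, its penalty exceeds the variance term by a factor $D^\delta$, where $D$ is the frequency cut-off. The same factor appears in Comte, Rozenholc and Taupin (2006), and in Comte, Dedecker and Taupin (2008), who treat a dependent signal with i.i.d. errors. Kulik (2008) finds that even long memory of the signal does not change the optimal bandwidth for super smooth errors.

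Our purpose is to determine how far the results of Comte and Taupin (2003) can be improved when $\delta>1$. We keep their dependence model and use a tail condition of order $p$, theirs being the case $p=1/2$. The answer depends on
$$q=\frac{p\,\theta}{1+\theta}.$$
For every $\theta>0$, their variance term and their penalty can both be divided by $D^{q(\delta-1)}$, and no estimator does better. When the smoothness exponent of $g$ is at least $\delta$, the minimax rate therefore depends on the mixing exponent. The agreement between the known bounds for independent and mixing data does not hold for the optimal rates.

The main step is the construction behind the lower bounds. The errors carry a slowly varying sign, which modulates their density at a frequency just above $D$. A smooth signal erases this modulation, so the observations mix quickly. The sign matters only during rare excursions of the signal into its tails. An exact convolution identity ensures that an excursion of length $L$ then carries no more information, in order of magnitude, than one of its observations. The construction relies on the mixing rate being imposed on $Z$ alone, as in Theorem 3.2 of Comte and Taupin; see Remark 3.3.

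Several ingredients are borrowed. Rare long sojourns are a classical way to show that mixing inequalities are sharp (Doukhan, Massart and Rio (1994)). Perturbations in a narrow frequency band are used by Butucea and Tsybakov (2008). The lower bound for adaptation is a constrained risk argument in the manner of Brown and Low (1996). For the upper bounds, we use the observation of van Es and Uh (2005) that the stochastic error comes from frequencies close to the cut-off, together with the median of means (Hsu and Sabato (2016)) and the method of Lepski (1991). Tail conditions are known to affect rates when the Fourier transform of $f$ has zeros (Goldenshluger and Kim (2021)); here it has none.

Section 2 gives the assumptions and the estimators, and Section 3 states the results. They are proved in Section 4, using three lemmas from Section 5.

## 2. Description of the problem

### 2.1. Model and assumptions

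Write $u^*(t)=\int e^{itx}u(x)dx$, and call the support of $u^*$ the spectrum of $u$. The $\mathbb L_2$ norm is $\|\cdot\|$, and $g_D$ is defined by $g_D^*=g^*\mathbb 1_{[-D,D]}$. Let $\beta_k$ be the total variation distance between the law of $((Z_i)_{i\le0},(Z_i)_{i\ge k})$ and the product of its two marginals. We fix $p>0$ and make the following assumptions throughout.

**A1** The sequences $(X_i)_{i\in\mathbb Z}$ and $(\varepsilon_i)_{i\in\mathbb Z}$ are strictly stationary, absolutely regular, and independent of each other.

**A2** There are $\delta>1$, $\gamma\ge0$ and $B,\kappa_0,\kappa_1>0$ such that $\kappa_0w\le|f^*|\le\kappa_1w$, where $w(t)=(1+t^2)^{-\gamma/2}e^{-B|t|^\delta}$.

**A3** For some $t_0\ge1$, $f^*$ is infinitely differentiable on $(t_0,\infty)$, and there $|(f^*)^{(j)}(t)|\le C_jt^{j(\delta-1)}|f^*(t)|$ for all $j\geq1$.

**A4** $\sup_{y>0}y^p\,\mathbb P(|\varepsilon_1|>y)<\infty$.

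Assumption A3 is used only for lower bounds, and A4 only for upper bounds. Gaussian errors satisfy A2–A4 with $\delta=2$ and any $p$. Symmetric stable errors of index $\delta\in(1,2)$ satisfy them for $p\le\delta$.

Let $\mathcal T_p$ be either of the two sets of densities
$$\Big\{g:\int(1+|x|^{2p+1})g^2\le M^2\Big\},\qquad \Big\{g:\|g\|\le M,\ \int|x|^pg\le M\Big\}.$$
For $p=1/2$, the first is the condition of Comte and Taupin. On both sets, $\|g\|\le M$ and $\mathbb P(|X_1|>y)\le Cy^{-p}$, by the Cauchy–Schwarz or the Markov inequality. For $\alpha\ge0$ and $\nu,\rho>0$, put
$$\mathcal G=\Big\{g\in\mathcal T_p:\int|g^*(t)|^2(1+t^2)^\alpha e^{2\rho|t|^\nu}dt\le A\Big\}.$$
These sets are empty for small radii. We assume that $A>2^{\alpha+1}e^{2\rho}$ and $M\ge M_p$, where $M_p$ depends only on $p$ and is fixed in Section 4.1.

For a set of densities $\mathcal F$ and a sequence $b=(b_k)_{k\ge1}$, let $\mathcal P(\mathcal F,b)$ be the set of laws that satisfy A1, with error density $f$, with $g\in\mathcal F$, and with $\beta_k\le b_k$ for all $k\geq1$. Put
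$$R_n(b)=\inf_{\hat g}\ \sup_{\mathcal P(\mathcal G,b)}\mathbb E\|\hat g-g\|^2.$$
When $b_k=C_\beta k^{-1-\theta}$ for a fixed $C_\beta>0$, we write $\mathcal P(\mathcal F,\theta)$ and $R_n(\theta)$. The minimax risk on $\mathcal G$ for i.i.d. sequences is $R_n^{\rm iid}$. The letters $c,C$ denote positive constants that depend only on $f$ and on the parameters of the classes.

### 2.2. The estimators

For $D\ge1$, set
$$T=D^{\delta-1},\qquad \varphi=w(D),\qquad V(D)=\frac{D^{2\gamma+1-\delta}e^{2BD^\delta}}n\asymp\frac1{nT\varphi^2},\qquad V_\theta(D)=T^{-q}V(D).$$
Thus $V(D)$ is the order of the variance of the projection estimator with cut-off $D$.

Fix an integer $\ell>p/2$. For $z\in\mathbb R$, define the real function $\Psi_D(z)\in\mathbb L_2$ by
$$\Psi_D(z)^*(t)=\frac{e^{itz}\big(1-e^{2i(D\,{\rm sgn}(t)-t)z}\big)^\ell}{f^*(t)}\,\mathbb 1_{|t|\le D},$$
and let $\hat g_D=n^{-1}\sum_{i=1}^n\Psi_D(Z_i)$. The choice $\ell=0$ would give the projection estimator. The extra factor damps the observations with $|Z_i|\ll T$, and it keeps the usual bound on the bias up to a constant (Lemma 5.1).

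For adaptation, let $D_m=m^{1/\delta}$, $m_n=\lceil B^{-1}\ln n\rceil$ and
$${\rm pen}(m)=\kappa\max_{1\le l\le m}l\,V_\theta(D_l).$$
For each $m\le m_n$, form $2m$ consecutive blocks of $n_m=\lfloor n/(2m)\rfloor$ observations. Let $Y_{m,1},\dots,Y_{m,m}$ be the averages of $\Psi_{D_m}(Z_i)$ over the odd blocks. Around each of them, take the smallest closed ball that contains more than half of these $m$ averages. Let $Y_m$ be the first centre whose ball has minimal radius. Finally, put
$$\hat m=\min\big\{m:\ \|Y_m-Y_l\|\le4\sqrt{{\rm pen}(l)}\ \text{ for all }m\le l\le m_n\big\},$$
and let $\tilde g$ be the projection of $Y_{\hat m}$ on the ball $\{\|u\|\le M\}$. This estimator uses $(p,M,\theta,C_\beta)$, but no information on the smoothness of $g$.

### 2.3. The aim of the study

On $\mathcal G$ we have $\|g-g_D\|^2\le C\Gamma(D)$, where $\Gamma(D)=D^{-2\alpha}e^{-2\rho D^\nu}$. Let $r_n$ be the value of $\Gamma$ at the solution of $\Gamma(D)=V(D)$. This is the classical rate, of the order of $\inf_D[\Gamma(D)+V(D)]$. Our first aim is to compare $R_n(b)$ with $r_n$ and with $R_n^{\rm iid}$.

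Our second aim is to find the functions $\omega:[1,\infty)\to(0,\infty)$ for which some sequence of estimators satisfies
$$\mathbb E\|\hat g-g\|^2\le C\inf_{D\ge1}\big[\|g-g_D\|^2+\omega(D)V(D)\big]+\frac Cn\tag{1}$$
uniformly on $\mathcal P(\mathcal T_p,\theta)$, for all large $n$. Comte and Taupin set $\omega\equiv1$ as their target. They obtain $\omega(D)=D^\delta$ for $\theta>3$, with $D$ restricted to a dyadic grid.

## 3. The results

### 3.1. Minimax rates

Put $T_n=(\ln n)^{(\delta-1)/(\nu\vee\delta)}$, and let
$$\mu=0\ \text{ if }\nu<\delta,\qquad \mu=\frac\rho{B+\rho}\ \text{ if }\nu=\delta,\qquad \mu=1\ \text{ if }\nu>\delta.$$

**Theorem 3.1.** *Under the assumptions of Section 2.1, for every $\theta>0$,*
$$R_n(\theta)\asymp r_n\,T_n^{-\mu p\theta/(1+\theta)}.$$
*This rate is attained by $\hat g_D$ for a suitable $D$.*

For instance, for Gaussian errors with $f^*(t)=e^{-Bt^2}$, and for $\nu=2$, $\alpha=0$,
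$$R_n(\theta)\asymp\Big(n\,(\ln n)^{\frac12+\frac{p\theta}{2(1+\theta)}}\Big)^{-\rho/(B+\rho)}.$$

**Theorem 3.2.** *Under the assumptions of Section 2.1, let $\nu\ge\delta$. Then*
$$R_n(b)/R_n^{\rm iid}\to\infty$$
*for every sequence $b$ of positive numbers. Moreover, $R_n(\theta)/R_n^{\rm iid}\ge c\,T_n^{\mu p/(1+\theta)}$ for large $n$.*

**Remark 3.1.** When $\nu\ge\delta$, two different values of $\theta$ always give different rates. For fixed $\theta$ and Gaussian errors, the cost of mixing exceeds any given power of $\ln n$ once $p$ is large enough.

**Remark 3.2.** For geometric rates $b_k=C_\beta e^{-ak}$, the proofs give, for every $s\in(0,1/2)$ and large $n$,
$$c\,(\ln\ln n)^{s\mu}\le\frac{R_n(b)}{r_nT_n^{-p\mu}}\le C(\ln\ln n)^\mu.$$
We do not determine the exact power of $\ln\ln n$.

**Remark 3.3.** Dependence of the errors is essential. In our examples, $X$ and $\varepsilon$ are finitely dependent, with a range that may grow with $n$. Suppose instead that the errors are i.i.d. and that $\sum_k\beta_k(X)$ is bounded. The function $\mathbb E\Psi_D(x+\varepsilon_1)$ has a bounded Fourier transform, so its squared norm is at most $CD$. The covariance at lag $k\ge1$ in Lemma 5.1 is then at most $CD\beta_k(X)$, and $\hat g_D$ obeys the same bound as for i.i.d. data.

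### 3.2. Oracle inequalities

**Theorem 3.3.** *Assume A2 and A4, and let $\theta>0$. If $\kappa$ is large enough, then for all large $n$, uniformly on $\mathcal P(\mathcal T_p,\theta)$,*
$$\mathbb E\|\tilde g-g\|^2\le C\inf_{D\ge1}\big[\|g-g_D\|^2+D^\delta V_\theta(D)\big].$$

**Theorem 3.4.** *Assume A2 and A3, and let $M\ge M_p$ and $\theta>0$. There are $c,D_0>0$ with the following property. For all $D\ge D_0$ and $n\ge e^{3BD^\delta}$, there are laws $P^0,P^1\in\mathcal P(\mathcal T_p,\theta)$ whose signal densities $g^0,g^1$ have spectra in $[-1,1]$ and $[-D,D]$ respectively, and such that, for every estimator,*
$$\mathbb E^0\|\hat g-g^0\|^2\le\frac{e^{BD^\delta}}n\quad\Longrightarrow\quad\mathbb E^1\|\hat g-g^1\|^2\ge c\,D^\delta V_\theta(D).$$

**Corollary 3.1.** *Under the assumptions of Section 2.1, Inequality (1) can be achieved if and only if*
$$\liminf_{D\to\infty}\ \omega(D)\,D^{-\delta+q(\delta-1)}>0.$$
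*In particular, $\omega\equiv1$ can be achieved if and only if*
$$\frac{p\theta}{1+\theta}\ge\frac\delta{\delta-1}.$$

**Remark 3.4.** For Gaussian errors, the last condition reads $\theta(p-2)\ge2$. Under the tail condition of Comte and Taupin, the best factor is $D^{2-\theta/(2+2\theta)}$, whereas theirs is $D^2$. Their loss can thus be reduced but not removed. If the signal has a bounded fourth moment, it can be removed exactly when $\theta\ge1$.

## 4. Proofs

We write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex and subadditive over products, and $d_H$ dominates the total variation distance. For two laws of the model, ${\rm KL}_n$ is the Kullback divergence between the corresponding laws of $(Z_1,\dots,Z_n)$.

### 4.1. Construction of the least favourable processes

Fix an integer $N>p+1$. Let $K$ be the density proportional to the convolution of $(\sin(x/2N)/x)^{2N}$ with $\mathbb 1_{[-1,1]}$. Its spectrum lies in $[-1,1]$, and $K(x)\asymp(1+|x|)^{-2N}$. Put $K_S(x)=K(x/S)/S$ for $S\geq1$. By scaling, there is $M_p$ such that, for all $M\ge M_p$ and $T\ge1$,
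$$\text{every density } g\le K+2T^{-p}K_T\text{ belongs to }\mathcal T_p.\tag{2}$$

**Proposition 4.1.** *Assume A2 and A3, and let $D$ be large. Let $L\ge3$ be an integer, $H=2L^2\lceil\ln^2L\rceil$ and $\tau>0$. Suppose that*
$$12H\tau\le L,\qquad H\le e^{BT}\le n.$$
*Then there are laws $P_\eta$, $0\le\eta\le1$, satisfying A1, with error density $f$ and signal densities $g^{(\eta)}\le K+2\tau K_T$, such that the following hold. The constants do not depend on $D,L,\tau,\eta,n$.*

1. *The spectrum of $g^{(0)}$ lies in $[-1,1]$. Moreover, $g^{(\eta)}-g^{(0)}$ is $\eta$ times a function with spectrum in $\{D-1\le|t|\le D\}$ and squared norm $\asymp\tau^2/T$.*

2. *We have*
$${\rm KL}_n(P_\eta,P_0)\le C\,\frac{\|g^{(\eta)}-g^{(0)}\|^2}{\tau L\,V(D)}.$$

3. *Under $P_\eta$, $\beta_k=0$ for $k>7H$, and for all $k\geq1$,*
$$\beta_k\le CH(\tau+\varphi),\tag{3}$$
$$\beta_k\le C\big[\tau\mathbb 1_{k<L}+e^{-c\ln^2L}+H(\eta+L\varphi)\big].\tag{4}$$

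**Proof.** Lemma 5.3 provides densities $f_s=f+sr$ for $s\in\{-1,0,1\}$, densities $G_{\sigma,\lambda}=K_T+\sigma\psi_\lambda$ for $\sigma=\pm1$, and a density $\varpi$ for the parameter $\lambda$. For a word $\mathbf s=(s_1,\dots,s_l)$ with letters in $\{-1,0,1\}$, put
$$Q_\sigma(\mathbf s)=\int\bigotimes_{i=1}^l(G_{\sigma,\lambda}*f_{s_i})\,\varpi(\lambda)\,d\lambda.\tag{5}$$
Put also $\zeta=\varphi e^{-BT/2}$, so that $H\zeta^2\le\varphi^2$.

*Step 1: the errors.* Let $(e_j)_{j\in\mathbb Z}$ be i.i.d., equal to $1$ and to $-1$ with probability $1/(2L^2)$ each, and to $0$ otherwise. Let $j$ be the largest index in $(i-H,i]$ with $e_j\ne0$. We define the *state* $s_i=e_j$ and say that $i$ belongs to the *run* of $j$. If there is no such index, we set $s_i=0$. Runs are intervals of length at most $H$.

Given the states, draw the $\varepsilon_i$ independently with densities $f_{s_i}$. Since $s_i$ is symmetric, $\varepsilon_i$ has density $f$.

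*Step 2: the signal.* Independently of Step 1, let $(\xi_j)_{j\in\mathbb Z}$ be i.i.d. Bernoulli variables with mean $\tau/L$. Call $j$ a *start* if $\xi_j=1$. Its *excursion* $I_j$ consists of the times in $[j,j+L)$ that precede the next start. A start and its excursion are *isolated* if no other start lies within distance $3H$.

Given $\xi$, attach to each start independent variables $\lambda_j\sim\varpi$ and $\sigma_j\in\{-1,1\}$. The mean of $\sigma_j$ is $\eta$ if $j$ is isolated, and $0$ otherwise. Then draw the $X_i$ independently, with density $G_{\sigma_j,\lambda_j}$ if $i\in I_j$, and with density $K$ outside the excursions.

The pair $(X_i,\varepsilon_i)$ can be written as a fixed function of i.i.d. variables indexed by $[i-4H,i+3H]$. Hence A1 holds, and $\beta_k=0$ for $k>7H$. The signal density is
$$g^{(\eta)}=(1-\tau_0)K+\tau_0K_T+\eta\tau_1\int\psi_\lambda\,\varpi(\lambda)\,d\lambda,$$
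where $\tau_0=1-(1-\tau/L)^L\le\tau$ and $\tau_1=\tau(1-\tau/L)^{6H}\in[\tau/2,\tau]$. By Lemma 5.3, this gives $g^{(\eta)}\le K+2\tau K_T$ and assertion 1.

*Step 3: the divergence.* Reveal $\xi$, the sequence $(|e_j|)$, and the signs of all runs that meet no isolated excursion. The law of this side information does not depend on $\eta$, and revealing it can only increase the divergence.

For an isolated $j$, let $J_j$ be the union of $I_j$ and the runs that meet it. Then $J_j\subset(j-H,j+2H)$. So the sets $J_j$ are disjoint, and $J_j$ meets no other excursion. Given the side information, the vectors $(Z_i)_{i\in J_j}$ and the family of all remaining observations are independent. The law of this last family does not depend on $\eta$.

The vector $(Z_i)_{i\in J_j}$ has conditional law $\frac{1+\eta}2S_++\frac{1-\eta}2S_-$. Here $S_\sigma$ is the average, over the signs of the runs in $J_j$, of
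$$Q_\sigma\big((s_i)_{i\in I_j}\big)\otimes\bigotimes_{i\in J_j\setminus I_j}(K*f_{s_i}).$$
The divergence contributed by this vector is at most its $\chi^2$ divergence, which equals
$$\eta^2\int\frac{(dS_+-dS_-)^2}{2(dS_++dS_-)}\le\eta^2d_H^2(S_+,S_-).$$
Pair each choice of signs in $S_+$ with the opposite choice in $S_-$. Lemma 5.3(b)–(d) and the bound $H\zeta^2\le\varphi^2$ give
$$d_H^2(S_+,S_-)\le C\varphi^2\big(1+L\,\mathbb 1\{I_j\text{ is not contained in one run}\}\big).$$

The excursion $I_j$ lies in one run as soon as $e$ vanishes on $(j,j+L)$ and does not vanish identically on $(j+L-H,j]$. Given $\xi$, the indicator above therefore has mean at most
$$L^{-1}+(1-L^{-2})^{H-L}\le2/L.$$
Only starts in $(1-2H,n+H)$ matter, and their expected number is at most $4n\tau/L$. Consequently,
$${\rm KL}_n(P_\eta,P_0)\le Cn\tau\eta^2\varphi^2/L.$$
Assertion 2 follows from assertion 1 and $V(D)\asymp1/(nT\varphi^2)$.

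*Step 4: proof of (3).* If a joint law is within $\epsilon$ of some product measure in total variation, it is within $3\epsilon$ of the product of its marginals. We use this here and in Step 5.

Replace $Z_1,\dots,Z_{7H}$ by fresh independent variables with density $K*f$. In the new sequence, the coordinates $i\le0$ are independent of the coordinates $i\ge1$. Given $\xi$, $e$ and the marks $(\sigma_j,\lambda_j)$, both sequences have independent coordinates. Each time belongs to an excursion with probability at most $\tau$. Outside the excursions, Lemma 5.3(b) shows that a replacement changes the conditional law by at most $C\varphi$. Summing over the $7H$ coordinates gives (3).

*Step 5: proof of (4).* Let $\mathbf w=(\xi,e)$. Given $\mathbf w$, the sequence $Z$ splits into independent *pieces*: one vector for each excursion, and one coordinate for each other time. By Lemma 5.3(b) and (c), the following bounds hold in total variation.

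- Changing the isolation status of an excursion changes its law by at most $\eta$.
- Reversing all the states on a piece changes its law by at most $C(\eta+L\varphi)$.

Let $\Pi^-(\mathbf w)$ and $\Pi^+(\mathbf w)$ be the conditional laws of $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge k}$. We approximate them using two independent configurations $\mathbf w^-$ and $\mathbf w^+$.

Obtain $\mathbf w^-$ from $\mathbf w$ by setting $\xi_j=e_j=0$ for $j\ge1$. At nonpositive times, this can only change the isolation status of the last start. So $\Pi^-(\mathbf w^-)$ is within $\eta$ of $\Pi^-(\mathbf w)$.

Let $u$ be the first $j\ge1$ such that $e_j\ne0$ and $(j-L,j]$ contains no positive start. Put $\varsigma=s_0$ if $s_0\ne0$, and $\varsigma=1$ otherwise. Define $\mathbf w^+=(\xi^+,e^+)$ by $\xi^+_j=\xi_j\mathbb 1_{j\ge1}$ and
$$e_j^+=0\ \ (j<0),\qquad e_0^+=1,\qquad e_j^+=\varsigma e_j\ \ (1\le j<u),\qquad e^+_j=e_j\ \ (j\ge u).$$
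The time $u$ depends only on $(\xi_j,|e_j|)_{j\ge1}$, and the signs of the nonzero $e_j$ are i.i.d. and symmetric. Hence $\mathbf w^+$ is independent of $\mathbf w^-$.

Let $E$ be the event on which the following three conditions hold:

- $e$ does not vanish identically on $(-H/2,0]$;
- $u\le H/2$;
- if $k<L$, there is no start in $(-L,0]$.

On $E$, every excursion that reaches a time $\ge k$ has a positive start. So the conditional law of the past and the future is $\Pi^-(\mathbf w)\otimes\Pi^+(\mathbf w)$, and the pieces that meet $[k,\infty)$ are the same for $\mathbf w$ and $\mathbf w^+$.

No excursion with a positive start contains $u$. Each of these pieces therefore lies in $[1,u)$ or in $[u,\infty)$. On $E$, the states of $\mathbf w^+$ are $\varsigma s_i$ on $[1,u)$ and $s_i$ on $[u,\infty)$. Only the first positive start can change its isolation status. It follows that, on $E$, $\Pi^+(\mathbf w^+)$ is within $CH(\eta+L\varphi)$ of $\Pi^+(\mathbf w)$.

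Thus the joint law of the past and the future is within $\mathbb P(E^c)+CH(\eta+L\varphi)$ of the product measure $\mathbb E\Pi^-(\mathbf w^-)\otimes\mathbb E\Pi^+(\mathbf w^+)$.

It remains to bound $\mathbb P(E^c)$. The first condition fails with probability at most $e^{-\ln^2L}$, and the third with probability at most $\tau\mathbb 1_{k<L}$. For the second, cut $[1,H/2]$ into $\lceil\ln^2L\rceil$ intervals of length $L^2$. Call an interval successful if it contains no start and has a nonzero $e_j$ among its last $L^2-L$ positions. These events are independent. Since $\tau L\le1/24$, each has probability at least
$$(1-\tau L)\big(1-(1-L^{-2})^{L^2-L}\big)\ge c.$$
One success implies $u\le H/2$, so $\mathbb P(u>H/2)\le e^{-c\ln^2L}$. This proves (4). ∎

**Corollary 4.1.** *Assume A2 and A3, let $M\ge M_p$, and fix $\theta,\iota>0$. Let $D$ be large, $n\ge e^{BT}$ and $0<d^2\le\exp(-D^\iota)$. Then $L,\tau,\eta$ can be chosen so that $P_0,P_\eta\in\mathcal P(\mathcal T_p,\theta)$ and*
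$$\|g^{(\eta)}-g^{(0)}\|=d,\qquad {\rm KL}_n(P_\eta,P_0)\le Cd^2/V_\theta(D).$$

**Proof.** Take $\tau=T^{-p}$ and $L=\lfloor c_1\tau^{-1/(1+\theta)}\rfloor$. Then $\tau L\asymp T^{-q}$, $H\tau/L\to0$, and $H$ is at most a power of $D$. So Proposition 4.1 and (2) apply.

The distance $d$ is obtained with $\eta^2\asymp d^2T/\tau^2$. This value of $\eta$, like $\varphi$ and $e^{-c\ln^2L}$, tends to zero faster than every power of $D$. For large $D$, the last two terms of (4) therefore contribute at most $\frac12C_\beta(7H)^{-1-\theta}$. If $c_1$ is small, the first contributes at most $\frac12C_\beta L^{-1-\theta}\mathbb 1_{k<L}$. Since $\beta_k=0$ for $k>7H$, we get $\beta_k\le C_\beta k^{-1-\theta}$ for all $k$. ∎

### 4.2. Proofs of Theorems 3.1 and 3.2

Let $D(x)$ be the solution of $\Gamma(D)=xV(D)$, studied in Lemma 5.2. For the values of $x$ used below, $V(D(x))\to0$. So the condition $n\ge e^{BT}$ holds for large $n$.

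We use two facts. First, by assertion 1 of Proposition 4.1, if $\|g^{(\eta)}-g^{(0)}\|=d$, then
$$\int|(g^{(\eta)})^*(t)|^2(1+t^2)^\alpha e^{2\rho|t|^\nu}dt\le2^{\alpha+1}e^{2\rho}+Cd^2/\Gamma(D).\tag{6}$$
Second, suppose that two laws have signal densities at distance $d$ and satisfy ${\rm KL}_n\le1/2$. By Pinsker's inequality, the total variation distance between the two sample laws is at most $1/2$. Every estimator then has risk at least $d^2/16$ under one of them.

**Proof of Theorem 3.1.** Take $D=D(T_n^{-q})$. By Lemma 5.2,
$$\Gamma(D)\asymp V_\theta(D)\asymp r_nT_n^{-q\mu}.$$
Lemma 5.1 bounds the risk of $\hat g_D$ by $C[\Gamma(D)+V_\theta(D)]$, which is the upper bound.

For the lower bound, apply Corollary 4.1 with $d^2=c_2\Gamma(D)$ and $\iota=\nu/2$. If $c_2$ is small, both densities belong to $\mathcal G$ by (6), and ${\rm KL}_n\le1/2$. Hence $R_n(\theta)\ge d^2/16$. ∎

**Proof of Theorem 3.2.** Lemma 5.1, with $\beta_k=0$ and $D=D(T_n^{-p})$, gives
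$$R_n^{\rm iid}\le Cr_nT_n^{-p\mu}.\tag{7}$$
Together with Theorem 3.1, this proves the second assertion.

For the first, fix $L\ge3$ and take $D=D(LT_n^{-p})$ and $\tau=T^{-p}$. Proposition 4.1 applies for large $n$. Choose $\eta$ so that $d^2=c_2\Gamma(D)$. Since $H$ is fixed and $\tau+\varphi\to0$, the bound (3) is eventually below $\min_{k\le7H}b_k$. Hence $\beta_k\le b_k$ for all $k$.

We have $\Gamma(D)\asymp\tau LV(D)$, with constants independent of $L$. So, for a small $c_2$ independent of $L$, both densities belong to $\mathcal G$ by (2) and (6), and ${\rm KL}_n\le1/2$. This gives
$$R_n(b)\ge c\,r_n(LT_n^{-p})^\mu\tag{8}$$
for large $n$. By (7), $\liminf R_n(b)/R_n^{\rm iid}\ge cL^\mu$. Since $\mu>0$ and $L$ is arbitrary, the ratio tends to infinity. ∎

For Remark 3.2, take $L=\lfloor(\ln\ln n)^s\rfloor$. Then $H=o(\ln\ln n)$, so $b_{7H}=(\ln n)^{-o(1)}$ exceeds the bound (3), and (8) still holds. For the upper bound, use Lemma 5.1 with $\Lambda(\tau)\le C\tau\ln(e/\tau)$ and $D=D(T_n^{-p}\ln\ln n)$.

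### 4.3. Proof of Theorem 3.3

The quantity $mV_\theta(D_m)$ equals $e^{2Bm}/n$ times a power of $m$. Hence
$${\rm pen}(m)\asymp mV_\theta(D_m),\qquad {\rm pen}(m+1)\le C\,{\rm pen}(m),\qquad {\rm pen}(m_n)\to\infty.$$

Put $\bar g_m=\mathbb E\Psi_{D_m}(Z_1)$. Call $Y_{m,j}$ good if $\|Y_{m,j}-\bar g_m\|\le\frac13\sqrt{{\rm pen}(m)}$. By Lemma 5.1 and Markov's inequality, each $Y_{m,j}$ fails to be good with probability at most $e^{-8B}/4$, provided $\kappa$ is large.

Suppose that more than half of the $Y_{m,j}$ are good. Then the ball selected around $Y_m$ has radius at most $\frac23\sqrt{{\rm pen}(m)}$ and contains a good point. So the event $F_m=\{\|Y_m-\bar g_m\|^2>{\rm pen}(m)\}$ does not occur. By induction on the blocks, the joint law of the $m$ odd blocks is within $m\beta_{n_m}$ of the product of their laws. Therefore
$$\mathbb P(F_m)\le2^m(e^{-8B}/4)^{m/2}+m\beta_{n_m}=e^{-4Bm}+m\beta_{n_m}.$$

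Let $C_1$ be as in Lemma 5.1, and let $m_0$ be the least $m$ with $C_1^2\|g-g_{D_m}\|^2\le{\rm pen}(m)$. For large $n$, $m_0\le m_n$. Let $m'$ be the least integer $\ge m_0$ such that no $F_l$ with $m'\le l\le m_n$ occurs.

If $m'\le m_n$, then $\|Y_l-g\|\le2\sqrt{{\rm pen}(l)}$ for $m'\le l\le m_n$. Thus $\hat m\le m'$ and $\|\tilde g-g\|^2\le36\,{\rm pen}(m')$. This bound also holds if $m'=m_n+1$, because $\|\tilde g-g\|^2\le4M^2$ always. We obtain
$$\mathbb E\|\tilde g-g\|^2\le36\,{\rm pen}(m_0)+\sum_{l\le m_n}\big[36\,{\rm pen}(l+1)e^{-4Bl}+4M^2l\beta_{n_l}\big].$$
The sum is at most $C/n+Cm_n^2(m_n/n)^{1+\theta}$, which is at most $C\,{\rm pen}(m_0)$.

Finally, let $D\ge1$ and $m=\lceil D^\delta\rceil$. If $m\ge m_0$, then ${\rm pen}(m_0)\le{\rm pen}(m)\le CD^\delta V_\theta(D)$. If $m<m_0$, then
$${\rm pen}(m_0)\le C\,{\rm pen}(m_0-1)\le C\|g-g_{D_{m_0-1}}\|^2\le C\|g-g_D\|^2.\qquad∎$$

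### 4.4. Proofs of Theorem 3.4 and Corollary 3.1

Apply Corollary 4.1 with $d^2=c_3D^\delta V_\theta(D)$ and $\iota=1$. This is allowed for large $D$, because $n\ge e^{3BD^\delta}$. Put $P^0=P_0$ and $P^1=P_\eta$, and choose $c_3$ so that ${\rm KL}_n(P^1,P^0)\le BD^\delta/8$.

Let $F=\{\|\hat g-g^0\|\ge d/2\}$. If the risk under $P^0$ is at most $e^{BD^\delta}/n$, then for large $D$,
$$P^0(F)\le\frac{4e^{BD^\delta}}{nd^2}\le e^{-BD^\delta/2}.$$
The data processing inequality gives
$${\rm KL}_n(P^1,P^0)\ge P^1(F)\ln\frac1{P^0(F)}-\ln2.$$
Hence $P^1(F)\le1/2$ for large $D$. Outside $F$ we have $\|\hat g-g^1\|\ge d/2$. So the risk under $P^1$ is at least $d^2/8$, which proves Theorem 3.4.

In Corollary 3.1, sufficiency follows from Theorem 3.3, since bounded values of $D$ are absorbed in the term $C/n$. Conversely, suppose that (1) holds. Fix a large $D$, then a large $n$. Taking the cut-off $1$ in (1) bounds the risk under $P^0$ by $C/n\le e^{BD^\delta}/n$. Taking the cut-off $D$ and using Theorem 3.4, we get
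$$cD^\delta V_\theta(D)\le C\omega(D)V(D)+C/n.$$
For large $D$, the last term is less than half of the left side. Thus $\omega(D)\ge cD^{\delta-q(\delta-1)}$. ∎

## 5. Appendix

**Lemma 5.1.** *Assume A1, A2 and A4, and let $g\in\mathcal T_p$. Put $\Lambda(\tau)=\tau+\sum_{k\ge1}\min(\beta_k,\tau)$. For all $D\ge1$ and $n'\ge1$,*
$$\|\mathbb E\Psi_D(Z_1)-g\|\le C_1\|g-g_D\|,$$
$$\mathbb E\Big\|\frac1{n'}\sum_{i=1}^{n'}\Psi_D(Z_i)-\mathbb E\Psi_D(Z_1)\Big\|^2\le C\frac n{n'}V(D)\Lambda(T^{-p}).$$
*If $\beta_k\le C_\beta k^{-1-\theta}$ for all $k$, then $V(D)\Lambda(T^{-p})\le CV_\theta(D)$.*

**Proof.** For $0<t\le D$ and $1\le j\le\ell$, put $t_j=D+(2j-1)(D-t)\ge D$. Expanding the $\ell$-th power gives
$$(\mathbb E\Psi_D(Z_1))^*(t)-g^*(t)=\sum_{j=1}^\ell(-1)^j\binom\ell j\,g^*(t_j)\frac{f^*(t_j)}{f^*(t)}.$$
The ratios are bounded by $\kappa_1/\kappa_0$, and $|dt_j/dt|\ge1$. Negative $t$ are treated by symmetry. Plancherel's formula gives the first bound.

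For $0\le y\le D$ we have $(D-y)^\delta\le D^\delta-Ty$. Therefore
$$\|\Psi_D(z)\|^2\le\frac C{\varphi^2}\int_0^\infty\min(1,|yz|)^{2\ell}e^{-2BTy}dy\le CnV(D)\min(1,|z|/T)^{2\ell}.$$
Since $\mathbb P(|Z_1|>y)\le Cy^{-p}$ and $2\ell>p$, this yields $\mathbb E\|\Psi_D(Z_1)\|^2\le CnV(D)T^{-p}$.

Consider the difference between the law of $(Z_0,Z_k)$ and the product of its marginals. Its variation measure has mass at most $2\beta_k$, and both marginals of that measure are at most twice the law of $Z_0$. Using $2|\langle u,v\rangle|\le\|u\|^2+\|v\|^2$, we find
$$\big|\mathbb E\langle\Psi_D(Z_0),\Psi_D(Z_k)\rangle-\|\mathbb E\Psi_D(Z_0)\|^2\big|\le CnV(D)\min(\beta_k,T^{-p}).$$
Summing over lags gives the second bound. For the last assertion, split the series defining $\Lambda(\tau)$ at $k=\tau^{-1/(1+\theta)}$. ∎

**Lemma 5.2.** *Fix $C_0>0$. For large $n$ and $(\ln n)^{-C_0}\le x\le1$, the equation $\Gamma(D)=xV(D)$ has a unique solution $D(x)\ge1$. Uniformly in $x$,*
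$$D(x)^{\delta-1}\asymp T_n,\qquad\Gamma(D(x))\asymp r_nx^\mu.$$

**Proof.** The equation reads
$$2BD^\delta+2\rho D^\nu+(2\alpha+2\gamma+1-\delta)\ln D=\ln n-\ln x.$$
The left side is bounded on compact sets, eventually increasing, and tends to infinity. This gives existence, uniqueness and $D(x)\asymp(\ln n)^{1/(\nu\vee\delta)}$. Implicit differentiation gives
$$\frac{d\ln\Gamma(D(x))}{d\ln x}=\frac{2\rho\nu D^\nu+2\alpha}{2\rho\nu D^\nu+2B\delta D^\delta+O(1)}=\mu+O((\ln n)^{-c}).$$
Integrate this between $\ln x$ and $0$, an interval of length $O(\ln\ln n)$. ∎

**Lemma 5.3.** *Assume A2 and A3. There is $\lambda_0>0$ such that, for large $D$, there are real functions $r$ and $\psi_\lambda$, $|\lambda|\le2\lambda_0$, with zero integrals, $|r|\le f/2$ and $|\psi_\lambda|\le K_T/2$, for which the following holds. Put*
$$f_s=f+sr,\qquad G_{\sigma,\lambda}=K_T+\sigma\psi_\lambda,\qquad\varpi(\lambda)=\lambda_0^{-1}\cos^2\Big(\frac{\pi\lambda}{2\lambda_0}\Big)\mathbb 1_{|\lambda|\le\lambda_0}.$$
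*Let $\zeta=\varphi e^{-BT/2}$, and define $Q_\sigma$ by (5). Then:*

*(a) The function $\int\psi_\lambda\varpi(\lambda)d\lambda$ has spectrum in $\{D-1/T\le|t|\le D\}$ and squared norm $\asymp1/T$.*

*(b) $d_H(K*f_s,K*f_{s'})\le C\zeta$ for all $s,s'\in\{-1,0,1\}$.*

*(c) $d_H^2(Q_\sigma(\mathbf s),Q_{-\sigma}(-\mathbf s))\le Cl\varphi^2$ for every word $\mathbf s$ of length $l$.*

*(d) If $\mathbf s=\pm(1,\dots,1)$, the bound in (c) can be replaced by $C(\varphi^2+l\zeta^2)$.*

**Proof.** We use two elementary facts, both uniform in $S\ge1$.

First, let $U$ be smooth and supported in an interval of length at most $4/S$, with $|U^{(j)}|\le\epsilon S^j$ for $0\le j\le2N$. Integration by parts shows that
$$\text{the inverse Fourier transform of $U$ is bounded in modulus by }C\epsilon K_S.\tag{9}$$

Second, the estimate $K(x)\asymp(1+|x|)^{-2N}$ gives
$$K_S*K\le CK_S\le C'K_S*f.\tag{10}$$
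The left inequality is immediate for $|x|\le S$. For $|x|>S$, split the convolution integral at $|y|=|x|/2$. For the right inequality, restrict the integral to a bounded interval that carries half the mass of $f$.

*The function $r$.* Let $D'=D+t_0+3$ and $c_D={\rm Re}\,f^*(D')$. Put $r(x)=f(x)(\cos(D'x)-c_D)/4$. Then $\int r=0$, $|r|\le f/2$, and
$$r^*(t)=\tfrac18\big[f^*(t+D')+f^*(t-D')\big]-\tfrac14c_Df^*(t).\tag{11}$$

For $|t|\le2$ we have $|t\pm D'|\ge D+1$, and $w(D+1)\le\varphi e^{-BT}$. By A3, the bracket in (11) and its first $2N$ derivatives are $O(\zeta)$ on $[-2,2]$. Also $c_D=O(\zeta)$. Multiply the bracket by a fixed smooth function supported in $[-2,2]$ and equal to $1$ on $[-1,1]$, which contains the spectrum of $K_S$. Then (9) at scale $1$, followed by (10), gives
$$|K_S*r|\le C\zeta\,K_S*f,\qquad S\in\{1,T\}.\tag{12}$$
Since $K*f_s\ge K*f/2$, this proves (b).

*The functions $\psi_\lambda$.* Let $W=[D-1/T,D]$. For $t\in W$, the point $D'-t$ stays in $[t_0+3,t_0+4]$, where $f^*$ is smooth and does not vanish. The other two terms of (11) tend to zero with their derivatives. So, for large $D$, we have $|r^*|\ge c$ on $W$, and the first $2N$ derivatives of $r^*$ are bounded there.

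By A2 and A3, $|(f^*)^{(j)}|\le C\varphi T^j$ on $W$ for $0\le j\le2N$. We may therefore define on $W$, through the power series of ${\rm artanh}$,
$$a=\varphi^{-1}{\rm artanh}(f^*/r^*).$$
This function satisfies $|a^{(j)}|\le CT^j$ for $0\le j\le2N$, and
$$r^*+f^*=e^{2\varphi a}\,(r^*-f^*)\quad\text{on }W.\tag{13}$$

Fix a smooth nonzero function $\chi\ge0$ supported in $(0,1)$. Let $\psi_\lambda$ be the real function such that
$$\psi_\lambda^*(t)=c_0\,\chi(T(D-t))\,e^{\lambda a(t)},\qquad t\ge0.$$
Choose the constant $\lambda_0$ so that $|e^{\lambda a}-1|\le1/2$ on $W$ for $|\lambda|\le2\lambda_0$. Then (a) follows from Plancherel's formula, and $\int\psi_\lambda=\psi_\lambda^*(0)=0$. By (9), if the constant $c_0$ is small,
$$|\psi_\lambda|\le K_T/2,\qquad|\psi_\lambda*f|\le C\varphi K_T.\tag{14}$$
In particular, all the densities $G_{\sigma,\lambda}*f_s$ are at least $K_T*f/4$.

*Proof of (c).* For $s\in\{-1,0,1\}$,
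$$G_{\sigma,\lambda}*f_s-G_{-\sigma,\lambda}*f_{-s}=2s\,K_T*r+2\sigma\,\psi_\lambda*f.$$
By (10), (12) and (14), this difference is at most $C\varphi K_T*f$ in modulus. So the squared Hellinger distance between the two densities is at most $C\varphi^2$. Subadditivity and convexity give (c).

*Proof of (d).* Relation (13) gives the exact identity
$$\psi_\lambda*f_s=-\psi_{\lambda+2s\varphi}*f_{-s},\qquad s=\pm1,\quad|\lambda|\le\lambda_0.$$
Consequently,
$$G_{\sigma,\lambda}*f_s-G_{-\sigma,\lambda+2s\varphi}*f_{-s}=2s\,K_T*r.$$
By (12), these two densities are at Hellinger distance at most $C\zeta$.

For $\mathbf s=(s,\dots,s)$, put
$$Q'=\int(G_{-\sigma,\lambda}*f_{-s})^{\otimes l}\,\varpi(\lambda-2s\varphi)\,d\lambda.$$
Subadditivity and convexity give $d_H^2(Q_\sigma(\mathbf s),Q')\le Cl\zeta^2$. The laws $Q'$ and $Q_{-\sigma}(-\mathbf s)$ are mixtures of the same family. Since $\sqrt\varpi$ is Lipschitz and compactly supported,
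$$d_H\big(Q',Q_{-\sigma}(-\mathbf s)\big)\le d_H\big(\varpi(\cdot-2s\varphi),\varpi\big)\le C\varphi.$$
The triangle inequality gives (d). ∎
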